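\documentclass[11pt]{article}
\usepackage{fullpage,times}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\cu}{\mathcal{U}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Depth and Size Separation in Computing Shortest Paths\\ and Other Benign Functions with Neural Networks}
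\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep ReLU networks of linear size compute shortest paths in acyclic graphs by dynamic programming. We show that networks of any constant depth need exponential size. For a graph of width $w$ and length $n$, every network with $k$ hidden layers of piecewise-linear units and arbitrary real weights has size $w^{\Omega(n^{1/k}/k)}$. For every fixed $k$, divide and conquer with pooling units matches the exponent up to a constant factor. Counting oscillations, the standard method for such bounds, gives only a quasipolynomial bound for this function. We also obtain a $2^{\Omega(n^{1/k})}$ lower bound for the assignment problem, and extend the lower bound for exact computation to units with multiplication and hard attention.

The same argument separates $k+1$ hidden layers from $k$, exponentially, by a concave $1$-Lipschitz function that has at most linearly many pieces on any line. The separation is superpolynomial at every superpolynomially small accuracy. This is as far as one can go without meeting the barrier of Vardi, Reichman, Pitassi and Shamir, which applies at inverse-polynomial accuracy. Finally, for networks of unrestricted depth with skip connections, we close the gap between their $\Omega(d/\log d)$ size lower bound and their $\co(d\log^2 d)$ barrier: the threshold is $\Theta(d\log d)$.
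\end{abstract}

\section{Introduction}

A basic goal in the study of the \emph{expressive power} of neural networks is to explain why depth is useful. For the explanation to be convincing, the functions that require depth should be functions that one actually wants to compute. Vardi, Reichman, Pitassi and Shamir \cite{vrps} formalized a minimal requirement of this kind. They call a function on $[0,1]^d$ \emph{benign} if it is $\poly(d)$-Lipschitz and computable within a mild time bound. They showed that a superpolynomial lower bound for approximating a benign function in constant depth, at accuracy $1/\poly(d)$, would imply lower bounds for threshold circuits.

We do not overcome this barrier. We show that as soon as the accuracy is any finer, depth is necessary for a very ordinary benign function, the length of a shortest path as a function of the edge weights, and we determine how the required size depends on the depth.

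\paragraph{Depth lower bounds for shortest paths.}
The \emph{trellis} of width $w$ and length $n$ is the graph of the Viterbi algorithm. Finding a shortest path in it amounts to multiplying $n$ matrices of size $w\times w$ over the $(\min,+)$ semiring. Networks for optimization problems of this kind have been studied through both upper bounds \cite{hs} and lower bounds \cite{hl}. The exponential lower bounds of Hertrich and Loho \cite{hl} concern monotone and input-convex networks.

For shortest paths and networks with arbitrary weights, the best bound we are aware of comes from counting linear pieces along a line, as in Telgarsky \cite{telgarsky}. In graphs with $\poly(n)$ vertices there can be $n^{\Omega(\log n)}$ pieces \cite{carstensen,ms}, which gives size $n^{\Omega((\log n)/k)}$ for $k$ hidden layers. There are never more than $n^{\co(\log n)}$ pieces \cite{gusfield}, so this method cannot give more. We show:
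\begin{itemize}
\item A network with $k$ hidden layers that computes shortest paths in the trellis has size $w^{\Omega(n^{1/k}/k)}$. The weights are unrestricted, and the network may use ReLUs, thresholds, pooling and skip connections. The bound also holds for approximation at high accuracy.
\item With pooling units, size $kn\cdot w^{\co(n^{1/k})}$ suffices. Thus for every fixed $k$ the optimal size is $w^{\Theta(n^{1/k})}$, and subtraction improves on divide and conquer by at most a constant factor in the exponent.
\item The $n\times n$ assignment problem requires size $2^{\Omega(n^{1/k})}$.
\item For exact computation, the exponential lower bound for shortest paths holds also for piecewise-polynomial units, such as products and hard attention.
\end{itemize}
These bounds can be viewed as a $(\min,+)$ counterpart of the superpolynomial lower bounds for iterated matrix multiplication by constant-depth algebraic circuits \cite{lst}.

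\paragraph{Depth separation.}
Benign functions separate one hidden layer from two at constant accuracy \cite{es,daniely}. Sawtooth functions \cite{telgarsky}, and smooth functions at high accuracy \cite{yarotsky,ss}, separate constant depth from growing depth. If size is unrestricted then there is no separation beyond two hidden layers, even for exact computation \cite{brunck}.

The closest earlier work is that of Safran \cite{safran}. He proved an exponential $L_2$ separation between adjacent depths, for specially constructed targets on a domain of exponential radius. With polynomially bounded radius and Lipschitz constant, he separated three hidden layers from two for exact computation. So an exponential hierarchy is already known. What we add is that it is exhibited, at every depth, by shortest paths:
\begin{itemize}
\item For every $k$ there are series-parallel graphs with $d$ edges whose shortest-path function is computed by $k+1$ hidden layers with at most $d$ ReLUs and hidden weights in $\{0,\pm1\}$, but requires size $2^{\Omega(d^{1/k})}$ with $k$ hidden layers. The function is concave and has at most $d$ linear pieces on any line.
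\item The separation is superpolynomial at every accuracy $d^{-\omega(1)}$, with respect to a distribution whose marginal densities are at most $12$.
\end{itemize}

\paragraph{Size separation.}
For networks of unrestricted depth, \cite{vrps} gave a polynomial-time benign function that requires $\Omega(d/\log d)$ neurons in $L_2$, and one that requires $\Omega(d)$ neurons in $L_\infty$. They showed that an $L_2$ lower bound beyond $\co(d\log^2 d)$ would imply superlinear lower bounds for threshold circuits, and asked for the gap to be closed. We show:
\begin{itemize}
\item An explicit radial function requires $\Theta(d\log d)$ neurons, at constant accuracy and under the uniform distribution.
\item For networks with skip connections, any larger lower bound for a polynomial-time benign function would imply superlinear lower bounds for threshold circuits.
\end{itemize}

\paragraph{The method, and its relation to threshold circuits.}
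To compare two nearly equal routes, a network has to form the signed sum of the weights around the cycle that they enclose. Which cycle this is depends on comparisons among shorter routes. We arrange that there are exponentially many candidates for the cycle, so that a small layer cannot try them all. Each layer then resolves only one level of comparisons.

The limited resource is therefore the number of rounds of linear comparisons on real inputs. Arbitrary Boolean processing of the outcomes is free in our model, which is why no threshold-circuit lower bound follows.

Several ingredients have precedents. Removing a layer by passing to a region where it is affine appears, for example, in \cite{mb,safranmax}. Alternating read-once formulas are the classical hard functions for depth hierarchies \cite{hastad}. Chains of subgraphs in which each step destroys a prescribed family of cycles were used by Fenner, Gurjar and Thierauf \cite{fgt} to isolate matchings. Here such a chain is used by the adversary.

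\section{Preliminaries}

\textbf{Notations.}
Vectors are bold, $[k]=\{1,\ldots,k\}$, and logarithms are in base $2$. We write $\cu$ for the uniform distribution on $[0,1]^d$, and $\norm{f}_{L_2(\mu)}^2=\E_{\bx\sim\mu}f(\bx)^2$. For a set $P$ of coordinates, $\bx(P)=\sum_{e\in P}x_e$.

\textbf{Benign functions.}
Following \cite{vrps}, a family of functions $f:[0,1]^d\to[0,1]$ is \emph{polynomial-time benign} if it is $\poly(d)$-Lipschitz and, for each $c=\co(\log d)$, a polynomial-time algorithm maps every input with $c$ bits per coordinate to a $c$-bit number within $2^{-c}$ of the value of $f$. It is \emph{benign} if the same holds with exponential time.

\textbf{Neural networks.}
A network has $k$ hidden layers of units. A unit may read the inputs and all units of earlier layers, so skip connections are allowed. The output is an affine function of the inputs and the units. All weights are arbitrary real numbers.

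A \emph{piecewise-linear unit} has $m\geq1$ \emph{tests}, each an affine function of the values it reads. For each pattern in $\{-,0,+\}^m$ it also has an affine function, which it outputs when its tests have those signs. The \emph{size} of a network is its total number of tests. A ReLU $[z]_+=\max\{0,z\}$ and a threshold gate each have one test, so the size of a ReLU network is its number of hidden neurons. A \emph{pooling unit}, which returns the minimum or the maximum of $m\geq2$ affine functions, has $\binom m2$ tests.

Unless stated otherwise, ``network'' means a network of piecewise-linear units. In a \emph{network of degree $p$}, the tests and the outputs of the units are polynomials of degree at most $p$ in the values read. These are essentially the semi-algebraic gates of \cite{telgarsky}.

\textbf{Shortest paths.}
A \emph{graded graph} $G=(V,E)$ of length $\ell$ is a directed graph whose vertices are divided into levels $0,\ldots,\ell$. Level $0$ is $\{s\}$, level $\ell$ is $\{t\}$, each edge goes from a level to the next one, and each vertex lies on an $s$--$t$ path. Its \emph{width} is the size of its largest level. We set $d=|E|$, so that $\ell\leq d$ and $|V|\leq d+1$, and define
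\[
f_G:[0,1]^E\to[0,1],\qquad f_G(\bx)=\frac1\ell\,\min\{\bx(P): P\text{ is an $s$--$t$ path}\}~.
\]
This function is concave, $1$-Lipschitz and polynomial-time benign. Since $\min\{a,c\}=a-[a-c]_+$, dynamic programming computes it with at most $d$ ReLUs. The \emph{trellis} $T_{w,n}$ has length $n$, has $w$ vertices in each inner level, and has all edges between consecutive levels. A \emph{cycle} always means a cycle of the underlying undirected graph.

For $\bu\in\reals^V$, define $B\bu\in\reals^E$ by $(B\bu)_{(v,v')}=u_{v'}-u_v$. Adding $B\bu$ to the edge weights changes the weight of every $s$--$t$ path by the same amount, $u_t-u_s$.

\section{Depth lower bounds for shortest paths}
\label{sec:paths}

\subsection{An exponential lower bound at every constant depth}

\begin{theorem}
\label{thm:main}
Let $k\geq1$, $w\geq2^{k+1}$ and $n\geq8^k$. Let $f=f_{T_{w,n}}$, and let $d\leq nw^2$ be its input dimension. Let
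\[
1\leq S\leq\tfrac14\,w^{\,n^{1/k}/(4k+4)}\qquad\text{and}\qquad\epsilon=(100d^2S)^{-(k+1)}~.
\]
There is a distribution $\mu$ on $[0,1]^d$, with marginal densities at most $12$, such that every network $N$ with $k$ hidden layers and size at most $S$ satisfies
\[
\norm{f-N}_{L_2(\mu)}>\epsilon\qquad\text{and}\qquad\norm{f-N}_{L_2(\cu)}>\epsilon^d~.
\]
\end{theorem}

The theorem follows from a combinatorial criterion that applies to any graded graph.

\begin{definition}
A \emph{$\delta$-thinning of length $k$} of $G$ is a random chain of edge sets $E=E_0\supseteq E_1\supseteq\cdots\supseteq E_k$ such that:
\begin{enumerate}
\item For every $j\in[k]$ and every cycle $C$, we always have $\Pr[C\subseteq E_j\mid E_0,\ldots,E_{j-1}]\leq\delta$.
\item $E_k$ always contains two distinct $s$--$t$ paths.
\end{enumerate}
\end{definition}

\begin{theorem}
\label{thm:criterion}
Let $G$ be a graded graph with $d$ edges and a $\delta$-thinning of length $k$. Let $1\leq S\leq1/(4\delta)$ and $\epsilon=(100d^2S)^{-(k+1)}$. Then the conclusion of Theorem~\ref{thm:main} holds for $f=f_G$.
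\end{theorem}

\begin{proof}[Proof idea (the full proof is in Appendix~\ref{app:criterion})]
We choose the input in $k$ steps, at rapidly decreasing scales. Step $j$ adds a random vector $B\bu$, and a random positive penalty on each edge outside $E_j$. The paths inside $E_j$ remain tied for shortest.

Suppose that the first $j-1$ layers are affine near the current point, so that each test of layer $j$ is affine there. If its coefficients are far from a circulation, then $B\bu$ moves its value away from zero. If they are close to a circulation, then they are large on all edges of some cycle. With probability at least $1-\delta$, one of these edges receives a penalty, which again moves the value away from zero. So layer $j$ is affine at the next scale. After $k$ steps the network is affine around a point where two shortest paths tie, and $f_G$ is not.
\end{proof}

We construct thinnings in the following series-parallel graphs. Fix $r\geq2$ and $b\geq1$. The graph $H_0$ consists of $r$ parallel \emph{branches} from its source to its sink, each a path of two edges. The graph $H_j$ also consists of $r$ parallel branches, each of which is one edge followed by $b$ copies of $H_{j-1}$ in series. By induction, $H_k=H_k(r,b)$ is graded, and has
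\begin{equation}
\label{eq:params}
\text{length}\leq2(b+1)^k,\qquad\text{width}\leq r^{k+1},\qquad d\leq2r^{k+1}(b+1)^k~.
\end{equation}

\begin{lemma}
\label{lemma:thinning}
The graph $H_k(r,b)$ has an $r^{-2b}$-thinning of length $k$.
\end{lemma}

\begin{proof}
In step $j\in[k]$, each copy of $H_{j-1}$ selects one of its $r$ branches, uniformly and independently, and we delete all edges of its other branches. After step $j$, what remains of each copy of $H_{j-1}$ is a path. In particular, $E_k$ consists of $r$ paths from $s$ to $t$.

Let $C$ be a cycle. It lies in a smallest copy, say of $H_i$. Consecutive parts of a branch meet in a single vertex, so a cycle inside one branch would lie in a smaller copy. Hence $C$ is the union of two source-to-sink paths through different branches of this copy. If $i\leq j-1$, then one of these branches has been deleted by the end of step $j$, and $C\not\subseteq E_j$. If $i\geq j$, then $C$ crosses at least $2b$ copies of $H_{j-1}$, each through a specific branch. All of these branches are selected with probability at most $r^{-2b}$.
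\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $r=\lfloor w^{1/(k+1)}\rfloor\geq2$ and $b=\lfloor(n/2)^{1/k}\rfloor-1$. Then $r^2\geq w^{1/(k+1)}$ and $b\geq n^{1/k}/2-2\geq n^{1/k}/4$, so $r^{2b}\geq w^{n^{1/k}/(4k+4)}$. By Eq.~\ref{eq:params}, the trellis contains a copy of $H_k(r,b)$ that starts at $s$ and is followed by a (possibly empty) path to $t$. Add this path to each of the sets $E_1,\ldots,E_k$ of Lemma~\ref{lemma:thinning}. This creates no cycles, so we obtain an $r^{-2b}$-thinning of the trellis. Now apply Theorem~\ref{thm:criterion}.
\end{proof}

\subsection{A matching upper bound}

Divide and conquer gives the following bound (see Appendix~\ref{app:upper}).

\begin{proposition}
\label{prop:upper}
Let $w\geq2$ and $S=kn\cdot w^{2\lceil n^{1/k}\rceil}$. The function $f_{T_{w,n}}$ is computed exactly by a network with $k$ hidden layers of pooling units and size at most $S$. For every absolutely continuous $\mu$, it is approximated in $L_2(\mu)$ to any accuracy by ReLU networks with $2k$ hidden layers and size at most $S$.
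\end{proposition}

\begin{remark}[What is tight]
For fixed $k$, $w\geq2^{k+1}$ and large $n$, the smallest network with $k$ hidden layers that computes $f_{T_{w,n}}$ has size $w^{\Theta(n^{1/k})}$. For networks that use only ReLUs and approximate to arbitrary accuracy, the bounds match up to a further factor of two in the depth. When $k$ grows, a factor $\co(k)$ remains between the exponents.
\end{remark}

\section{Depth separation and further lower bounds}
\label{sec:further}

\subsection{Separation between adjacent depths}

\begin{corollary}
\label{cor:hierarchy}
Let $k,b\geq1$, let $f=f_{H_k(2,b)}$, and let $d$ be its input dimension. Then:
\begin{enumerate}
\item $f$ is computed by a ReLU network with $k+1$ hidden layers, at most $d$ neurons, and hidden weights in $\{0,\pm1\}$.
\item For every $1\leq S\leq2^{d^{1/k}/4-4}$ there is a distribution $\mu$, with marginal densities at most $12$, such that every network $N$ with $k$ hidden layers and size at most $S$ has $\norm{f-N}_{L_2(\mu)}>(100d^2S)^{-(k+1)}$.
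\item The restriction of $f$ to any line has at most $d$ linear pieces.
\end{enumerate}
\end{corollary}

\begin{proof}
For (1), compute the shorter branch of each copy of $H_j$ as $a-[a-c]_+$, using one neuron in layer $j+1$. For (2), Eq.~\ref{eq:params} gives $b+1\geq d^{1/k}/8$, so $2^{2b}/4\geq2^{d^{1/k}/4-4}$. Apply Lemma~\ref{lemma:thinning} and Theorem~\ref{thm:criterion}. For (3), if two concave functions on a line have $p$ and $q$ pieces, then their sum and their minimum each have at most $p+q$ pieces, and every edge occurs once in the formula for $f$.
\end{proof}

The network in (1) does not depend on skip connections in an essential way. Its inputs and neurons are nonnegative, so they can be carried through the layers by $\co(kd)$ further ReLUs.

\begin{remark}[The accuracy in the barrier is optimal]
Fix $k$ and any $\epsilon(d)=d^{-\omega(1)}$. Let $S$ be the smaller of $2^{d^{1/k}/4-4}$ and $\epsilon^{-1/(k+1)}/(100d^2)$. Then $S$ is superpolynomial, so no polynomial-size network with $k$ hidden layers $\epsilon$-approximates $f$ with respect to $\mu$. By \cite[Theorem~3.1]{vrps}, the same statement for some $\epsilon=1/\poly(d)$ and $k\geq3$ would imply that $\mathsf{EXP}$ has no polynomial-size threshold circuits of depth $k-1$.
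\end{remark}

\subsection{The assignment problem}

For $X\in[0,1]^{n\times n}$, let $A_n(X)=\min_\pi\sum_iX_{i,\pi(i)}$, where $\pi$ ranges over the permutations of $[n]$. The usual reduction from shortest paths to assignment is affine, so it costs no layers (see Appendix~\ref{app:assignment}).

\begin{corollary}
\label{cor:assignment}
Let $1\leq S\leq2^{n^{1/k}/4-6}$. For every network $N$ with $k$ hidden layers and size at most $S$, there is $X\in[0,1]^{n\times n}$ with $|A_n(X)-N(X)|>(100n^2S)^{-(k+1)}$.
\end{corollary}

Replacing each entry $X_{ij}$ by $1-X_{ij}$ gives the same bound for maximum-weight bipartite matching.

\subsection{Piecewise-polynomial units}

Networks of degree $2$ can multiply, and hence can gate a real value by a computed bit. They also include hard attention, which returns the value whose bilinear score is largest. These operations do not remove the need for depth.

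\begin{theorem}
\label{thm:degree}
A network of degree $p\geq1$ with $k$ hidden layers that computes $f_{H_k(r,b)}$ on $[0,1]^d$ has size at least $r^b/(dp^k)$. For $k,w,n$ as in Theorem~\ref{thm:main}, such a network that computes $f_{T_{w,n}}$ has size at least $w^{\,n^{1/k}/(8k+8)}/(nw^2p^k)$.
\end{theorem}

The proof follows that of Theorem~\ref{thm:criterion}, with an argument in the style of Schwartz and Zippel in place of the argument about circulations. It is given in Appendix~\ref{app:degree}.

\section{Size separation for benign functions}
\label{sec:size}

In this section the networks are ReLU networks of unrestricted depth.

\subsection{An $\Omega(d\log d)$ lower bound}

Let $g(\bx)=\frac12\big(1+\sin(d^3\norm{\bx}^2)\big)$, where $\norm{\cdot}$ is the Euclidean norm. This is a polynomial-time benign function on $[0,1]^d$, of the kind used by Daniely \cite{daniely}.

\begin{theorem}
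\label{thm:size}
For all large $d$, every ReLU network $N$ of size at most $\frac14d\log d$ has $\norm{g-N}_{L_2(\cu)}>\frac16$. For every constant $\epsilon>0$, some ReLU network of size $\co(d\log d)$ is within $\epsilon$ of $g$ on all of $[0,1]^d$.
\end{theorem}

The lower bound uses the familiar count of linear regions, applied to their volumes in $d$ dimensions. Half of the cube is covered by regions that are large enough to contain many long chords, and $g$ oscillates along every long chord. See Appendix~\ref{app:size}.

\subsection{A barrier to $\omega(d\log d)$ lower bounds}

\begin{theorem}
\label{thm:barrier}
Let $\epsilon>0$ be a constant. Suppose that, for some polynomial-time benign $f$ and some distribution $\mu$ on $[0,1]^d$, no ReLU networks of size $\co(d\log d)$ approximate $f$ within $\epsilon$ in $L_2(\mu)$. Then some language in $\mathsf{P}$ has no threshold circuits of linear size.

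If instead $\epsilon=d^{-C}$ for a constant $C$, then some polynomial-time function from $n$ bits to $\co(\log n)$ bits has no threshold circuits of linear size.
\end{theorem}

The proof, in Appendix~\ref{app:barrier}, is the simulation of \cite{vrps} with a cheaper extraction of the input bits. The saving uses skip connections.

\begin{thebibliography}{99}\small

\bibitem{brunck} F.~Brunck, C.~Hertrich, K.~Ruess, J.~Stade, and A.~Yehudayoff. Two ReLU layers is all you need. arXiv:2610.28587, 2026.

\bibitem{carstensen} P.~J.~Carstensen. \emph{The complexity of some problems in parametric linear and combinatorial programming}. PhD thesis, University of Michigan, 1983.

\bibitem{daniely} A.~Daniely. Depth separation for neural networks. In \emph{COLT}, 2017.

\bibitem{es} R.~Eldan and O.~Shamir. The power of depth for feedforward neural networks. In \emph{COLT}, 2016.

\bibitem{fgt} S.~Fenner, R.~Gurjar, and T.~Thierauf. Bipartite perfect matching is in quasi-NC. In \emph{STOC}, 2016.

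\bibitem{gusfield} D.~Gusfield. \emph{Sensitivity analysis for combinatorial optimization}. PhD thesis, University of California, Berkeley, 1980.

\bibitem{hastad} J.~H{\aa}stad. Almost optimal lower bounds for small depth circuits. In \emph{STOC}, 1986.

\bibitem{hl} C.~Hertrich and G.~Loho. Neural networks and (virtual) extended formulations. arXiv:2411.03006, 2024.

\bibitem{hs} C.~Hertrich and L.~Sering. ReLU neural networks of polynomial size for exact maximum flow computation. \emph{Mathematical Programming}, 210:377--406, 2025.

\bibitem{lst} N.~Limaye, S.~Srinivasan, and S.~Tavenas. Superpolynomial lower bounds against low-depth algebraic circuits. In \emph{FOCS}, 2021.

\bibitem{mb} A.~Mukherjee and A.~Basu. Lower bounds over Boolean inputs for deep neural networks with ReLU gates. arXiv:1711.03073, 2017.

\bibitem{ms} K.~Mulmuley and P.~Shah. A lower bound for the shortest path problem. \emph{Journal of Computer and System Sciences}, 63(2):253--267, 2001.

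\bibitem{safranmax} I.~Safran. A depth hierarchy for computing the maximum in ReLU networks via extremal graph theory. arXiv:2601.01417, 2026.

\bibitem{safran} I.~Safran. Every layer counts: An exponential $L_2$ depth hierarchy for ReLU networks. arXiv:2608.23877, 2026.

\bibitem{srv} I.~Safran, D.~Reichman, and P.~Valiant. How many neurons does it take to approximate the maximum? In \emph{SODA}, 2024.

\bibitem{ss} I.~Safran and O.~Shamir. Depth-width tradeoffs in approximating natural functions with neural networks. In \emph{ICML}, 2017.

\bibitem{stein} E.~M.~Stein. \emph{Harmonic Analysis}. Princeton University Press, 1993.

\bibitem{telgarsky} M.~Telgarsky. Benefits of depth in neural networks. In \emph{COLT}, 2016.

\bibitem{vrps} G.~Vardi, D.~Reichman, T.~Pitassi, and O.~Shamir. Size and depth separation in approximating benign functions with neural networks. In \emph{COLT}, 2021.

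\bibitem{yarotsky} D.~Yarotsky. Error bounds for approximations with deep ReLU networks. \emph{Neural Networks}, 94:103--114, 2017.

\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sec:paths}}

\subsection{Proof of Theorem~\ref{thm:criterion}}
\label{app:criterion}

We use two lemmas, which are proved at the end of this subsection. The first says that an approximate circulation is large on a whole cycle.

\begin{lemma}
\label{lemma:cycle}
Let $\ba\in\reals^E$ satisfy $\norm{\ba}_\infty=1$ and $\norm{B^\top\ba}_\infty<\frac1{2d}$. Then there is a cycle $C$ such that $|a_e|\geq\frac1{2d}$ for all $e\in C$.
\end{lemma}

The second says that a tie between paths keeps the function away from affine functions.

\begin{lemma}
\label{lemma:kink}
Let $\mathcal P$ be a set of at least two $s$--$t$ paths, and let $h(\bz)=\min_{P\in\mathcal P}\bz(P)$. If $\bz$ is uniform on $[-1,1]^E$, then $\E(h(\bz)-A(\bz))^2\geq(5d)^{-2}$ for every affine function $A$.
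\end{lemma}

\paragraph{The distribution.}
Let $\eta=1/(96d^2S)$ and $\rho_j=\eta^{j-1}/12$. Draw the thinning $E_0,\ldots,E_k$. Independently of it and of each other, draw $\bu^j$ uniformly from $[0,1]^V$ and $\tilde\by^j$ uniformly from $[1,2]^E$ for each $j\in[k]$, and draw $\bz$ uniformly from $[-1,1]^E$. Let $\by^j$ be obtained from $\tilde\by^j$ by setting the coordinates in $E_j$ to zero. Define
\[
\bx^0=(\tfrac12,\ldots,\tfrac12),\qquad
\bx^j=\bx^{j-1}+\rho_j(B\bu^j+\by^j),\qquad
\bx=\bx^k+\rho_{k+1}\bz~,
\]
and let $\mu$ be the distribution of $\bx$.

Let $Q_j$ be the closed $\ell_\infty$-ball of radius $6\rho_{j+1}$ around $\bx^j$. Then $Q_0=[0,1]^d$. Since $\norm{B\bu^j+\by^j}_\infty\leq3$ and $3\rho_j+6\eta\rho_j\leq6\rho_j$, we have $Q_j\subseteq Q_{j-1}$. Also $\bx\in Q_k$, so $\mu$ is supported on $[0,1]^d$. For an edge $e=(v,v')$, the coordinate $x_e$ is the sum of $u^1_{v'}/12$ and an independent random variable. Hence its density is at most $12$.

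\paragraph{Removing one layer.}
Fix a network $N$ with $k$ hidden layers and size at most $S$. Let $\mathcal A_j$ be the event that all units in layers $1,\ldots,j$ compute affine functions of the input on $Q_j$. The event $\mathcal A_0$ always holds.

Condition on the outcomes of steps $1,\ldots,j-1$, and suppose that $\mathcal A_{j-1}$ holds. On $Q_{j-1}$, a given test of layer $j$ equals $\inner{\ba,\cdot}+c$, where $\ba$ and $c$ are determined by the conditioning. If $\ba=\mathbf 0$, then its sign is constant. Otherwise we rescale the test so that $\norm{\ba}_\infty=1$. On $Q_j$ it differs from its value at the center by at most $6d\eta\rho_j$. So its sign is constant on $Q_j$ unless
\begin{equation}
\label{eq:bad}
\big|c'+\inner{B^\top\ba,\bu^j}+\inner{\ba,\by^j}\big|\leq6d\eta~,
\end{equation}
where $c'=(\inner{\ba,\bx^{j-1}}+c)/\rho_j$ is fixed.

Given $E_j$, the expression inside the absolute value is an affine function of independent variables, each uniform on an interval of length $1$. If one of them has a coefficient of absolute value at least $\frac1{2d}$, then by conditioning on the others we see that Eq.~\ref{eq:bad} has probability at most $12d\eta\cdot2d=24d^2\eta$.

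If $\norm{B^\top\ba}_\infty\geq\frac1{2d}$, then a coordinate of $\bu^j$ has such a coefficient. Otherwise, let $C$ be a cycle given by Lemma~\ref{lemma:cycle}. It is fixed before $E_j$ is drawn. The vectors $\bu^i,\tilde\by^i$ are independent of the thinning, so with conditional probability at least $1-\delta$ some $e\in C$ lies outside $E_j$. In that case $y^j_e$ has such a coefficient. In both cases, Eq.~\ref{eq:bad} has conditional probability at most $\delta+24d^2\eta$.

If all tests of layer $j$ have constant signs on $Q_j$, then $\mathcal A_j$ holds. Summing over all tests in all layers gives
\[
\Pr[\mathcal A_k]\geq1-S(\delta+24d^2\eta)\geq1-\tfrac14-\tfrac14=\tfrac12~.
\]
On the event $\mathcal A_k$, the network $N$ is affine on $Q_k$.

\paragraph{The error.}
Write $\rho=\rho_{k+1}=\eta^k/12$. We have $\bx^k=\bx^0+B\bu+\by$ for some $\bu$ and $\by$, where $y_e=0$ on $E_k$ and $y_e\geq\rho_k$ outside $E_k$. All $s$--$t$ paths have the same weight $D$ under $\bx^0+B\bu$. Under $\bx$, a path $P\subseteq E_k$ therefore has weight $D+\rho\,\bz(P)\leq D+\rho\ell$. Any other path has weight at least $D+\rho_k-\rho\ell$, which is larger because $2\ell\eta<1$. Thus
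\[
f_G(\bx^k+\rho\bz)=\frac D\ell+\frac\rho\ell\,\min_{P\subseteq E_k}\bz(P)\qquad\text{for all }\bz\in[-1,1]^E~.
\]
On the event $\mathcal A_k$, Lemma~\ref{lemma:kink} and $\ell\leq d$ give
\begin{equation}
\label{eq:local}
\E_{\bz}\big(f_G(\bx^k+\rho\bz)-N(\bx^k+\rho\bz)\big)^2\geq\Big(\frac{\rho}{5d^2}\Big)^2~.
\end{equation}
Since $\Pr[\mathcal A_k]\geq\frac12$, we obtain
\[
\norm{f_G-N}_{L_2(\mu)}\geq\frac{\rho}{5\sqrt2\,d^2}\geq\frac{(96d^2S)^{-k}}{85d^2}>\epsilon~.
\]
For the uniform distribution, fix one outcome in $\mathcal A_k$. The cube in Eq.~\ref{eq:local} has volume $(2\rho)^d$. Since $2\rho>\epsilon$ and $d\geq2$,
\[
\norm{f_G-N}_{L_2(\cu)}\geq(2\rho)^{d/2}\cdot\frac\rho{5d^2}>\epsilon^{d/2+1}\geq\epsilon^d~.
\]
This proves the theorem.

\subsubsection{Proof of Lemma~\ref{lemma:cycle}}

Call an edge $e$ \emph{heavy} if $|a_e|\geq\frac1{2d}$, and suppose that the heavy edges form a forest. Let $e^*$ be an edge with $|a_{e^*}|=1$. Remove $e^*$ from the forest, and let $U$ be the vertex set of the component that contains its head. Then $|U|\leq|V|-1\leq d$, and $e^*$ is the only heavy edge with exactly one endpoint in $U$. We have
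\[
\sum_{v\in U}(B^\top\ba)_v=\sum_{e\text{ enters }U}a_e-\sum_{e\text{ leaves }U}a_e~.
\]
The left side has absolute value less than $\frac12$. The right side has absolute value at least $1-\frac{d-1}{2d}>\frac12$. This is a contradiction.

\subsubsection{Proof of Lemma~\ref{lemma:kink}}

Let
\[
q(\bz)=-\frac{h(\bz)+h(-\bz)}2=\frac12\Big(\max_{P\in\mathcal P}\bz(P)-\min_{P\in\mathcal P}\bz(P)\Big)~.
\]
Taking the even part of a function does not increase its $L_2$ norm, and the even part of $A$ is constant. Hence $\E(h-A)^2\geq\Var(q)$. Two distinct paths $P,P'\in\mathcal P$ differ in at least two edges, so $\E q^2\geq\frac14\E(\bz(P)-\bz(P'))^2\geq\frac16$.

Write $\bz=R\theta$, where $R=\norm{\bz}_\infty$. Then $R$ is independent of $\theta$, and $\Pr[R\leq a]=a^d$. So $\E R=\frac d{d+1}$, $\E R^2=\frac d{d+2}$, and $\Var(R)/\E R^2=(d+1)^{-2}$. Since $q(\bz)=R\,q(\theta)$,
\[
\Var(q)\geq\E[\Var(q\mid\theta)]=\Var(R)\,\E q(\theta)^2=\frac{\E q^2}{(d+1)^2}\geq\frac1{6(d+1)^2}\geq\frac1{25d^2}~.
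\]

\subsection{Proof of Proposition~\ref{prop:upper}}
\label{app:upper}

Let $b=\lceil n^{1/k}\rceil$. For $0\leq j\leq k$, divide the $n$ steps of the trellis into consecutive $j$-blocks of $b^j$ steps, where the last block may be shorter. Layer $j$ computes, for each $j$-block, the distance from each of its first vertices to each of its last vertices. There are at most $nw^2$ such distances. A $j$-block is a union of at most $b$ blocks of the previous order, so each distance is the minimum of $m\leq w^{b-1}$ sums of values that are already available. One minimum needs at most $m^2$ tests, so the size is at most $knw^{2b}$. The only $k$-block is the whole trellis.

For ReLU networks we use a variant of the approximate maximum of \cite{srv}. Replace the minimum of nonnegative numbers $y_1,\ldots,y_m$ by
\[
\sum_{i}\Big[y_i-K\sum_{i'\neq i}[y_i-y_{i'}]_+\Big]_+~.
\]
This takes two layers and $m^2$ neurons. Its value lies in $[0,\sum_iy_i]$, and it equals the minimum if the minimum is attained once and $K$ is large enough. For almost every input, distinct directed paths have distinct weights, so the network is exact at that input for all large $K$. Its output is bounded independently of $K$. The claim follows by bounded convergence.

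\section{Proofs for Section~\ref{sec:further}}

\subsection{Proof of Corollary~\ref{cor:assignment}}
\label{app:assignment}

Let $b=\lfloor\frac12(n/4)^{1/k}\rfloor-1\geq n^{1/k}/8-2$. The assumption on $S$ implies that $b\geq1$ and $S\leq2^{2b}/4$. By Eq.~\ref{eq:params}, the graph $H=H_k(2,b)$ has $d\leq n$ edges. Let $\ell$ be its length. Add isolated vertices to obtain a vertex set $V'$ of size $n+1$.

Given $\bx\in[0,1]^d$, define a matrix $X$ with rows $V'\setminus\{t\}$ and columns $V'\setminus\{s\}$. Set $X_{vv'}=x_{(v,v')}/\ell$ if $(v,v')$ is an edge, set $X_{vv}=0$, and set all other entries to $1$. Since $H$ has no directed cycles, the assignments that use only entries of the first two kinds correspond exactly to the $s$--$t$ paths. The assignment of a path $P$ costs $\bx(P)/\ell\leq1$, and every other assignment costs at least $1$. Hence $A_n(X)=f_H(\bx)$.

The map $\bx\mapsto X$ is affine, so $\bx\mapsto N(X)$ is a network of the same size and depth. By Lemma~\ref{lemma:thinning} and Theorem~\ref{thm:criterion}, its error at some point exceeds $(100d^2S)^{-(k+1)}\geq(100n^2S)^{-(k+1)}$.

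\subsection{Proof of Theorem~\ref{thm:degree}}
\label{app:degree}

Let $H=H_k(r,b)$, and consider the thinning of Lemma~\ref{lemma:thinning}. Define the subspaces
\[
W_j=\{B\bu+\by:\ \bu\in\reals^V,\ \by\in\reals^E,\ y_e=0\text{ for all }e\in E_j\}~.
\]
They satisfy $W_0\subseteq\cdots\subseteq W_k$. A vector belongs to $W_j$ if and only if its signed sum around every cycle in $E_j$ is zero.

\begin{lemma}
\label{lemma:sz}
Fix $E_0,\ldots,E_{j-1}$, and let $q$ be a nonzero polynomial on $\reals^E$ of degree at most $D$. Then $q$ vanishes identically on $W_j$ with probability at most $dD\,r^{-b}$.
\end{lemma}

\begin{proof}
In each copy of $H_i$ with $i\geq j$, call the first branch \emph{main} and the others \emph{side} branches. For a branch $\beta$ of such a copy, let $\pi(\beta)$ be the path in $E_j$ that traverses $\beta$ and takes the main branch whenever it has a choice. Let $K(\beta)$ be the set of copies of $H_{j-1}$ that it crosses. The set $K(\beta)$ is not random, and it has at least $b$ elements.

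Deleting the first edge $e(\beta)$ of every side branch turns $E_j$ into a tree. The fundamental cycle of $e(\beta)$ is $\pi(\beta)\cup\pi(\beta_0)$, where $\beta_0$ is the main branch of the same copy. So $W_j$ is defined by the equations
\[
x_{e(\beta)}=\lambda_\beta(\bx):=\bx(\pi(\beta_0))-\bx\big(\pi(\beta)\setminus\{e(\beta)\}\big)~,
\]
one for each side branch. No variable on a left side appears on a right side. Hence $q$ vanishes on $W_j$ exactly when these substitutions turn it into the zero polynomial.

Perform the substitutions one at a time, treating each side branch before the side branches nested in it. For side branches $\beta\neq\gamma$, the sets $K(\beta)$ and $K(\gamma)$ are disjoint, and $K(\beta)$ meets $K(\gamma_0)$ only if $\gamma$ is nested in $\beta$. Therefore the substitutions made before $\beta$ do not depend on the selections made in $K(\beta)$ at step $j$.

Condition on all other selections. Then the polynomial $q'$ obtained before the turn of $\beta$ is fixed, while $\lambda_\beta$ is uniform over $r^{|K(\beta)|}\geq r^b$ distinct linear forms. Suppose that $q'\neq0$. The substitution annihilates $q'$ only if $x_{e(\beta)}-\lambda_\beta$ divides it, and this holds for at most $D$ of the forms. So the polynomial first becomes zero at $\beta$ with probability at most $Dr^{-b}$. There are at most $d$ side branches.
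\end{proof}

Let $N$ be a network of degree $p$ with $k$ hidden layers and size $S<r^b/(dp^k)$. We construct an outcome of the thinning, points $\bx^j$, and open cubes $Q_j\subseteq[0,1]^d$ containing $\bx^j$, with two properties:
\begin{enumerate}
\item $\bx^j=B\bu+\by$ for some $\bu$ and some $\by\geq\mathbf 0$ that vanishes on $E_j$.
\item On $Q_j$, the units of layers $1,\ldots,j$ are polynomials of degree at most $p^j$ in the input.
\end{enumerate}
Start with $Q_0=(0,1)^d$ and $\bx^0=(\frac12,\ldots,\frac12)$. This point equals $B\bu$, where $u_v$ is half the level of $v$.

Given $Q_{j-1}$, each test of layer $j$ agrees on it with a polynomial of degree at most $p^k$. By Lemma~\ref{lemma:sz} and the union bound, we can choose $E_j$ so that none of the nonzero polynomials among these vanishes identically on $W_j$. The points of $Q_{j-1}$ of the form $\bx^{j-1}+B\bu+\by$, with $\by$ zero on $E_j$ and positive elsewhere, form a nonempty relatively open subset of $W_j$. So at one of these points, $\bx^j$, none of the nonzero polynomials vanishes. On a small enough cube $Q_j\subseteq Q_{j-1}$ around $\bx^j$, all tests of layer $j$ have constant signs. Both properties follow.

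Thus $N$ is a polynomial near $\bx^k$. By the first property, all $r\geq2$ paths in $E_k$ are shortest paths at $\bx^k$, so $f_H$ is not differentiable there. Hence $N$ does not compute $f_H$.

For the trellis, embed $H$ and its trailing path as in the proof of Theorem~\ref{thm:main}, and let $\ell$ be the length of $H$. Give each edge $e$ of $H$ weight $x_e/\ell$, give the edges of the trailing path weight $0$, and give all other edges weight $1$. This affine substitution turns $f_{T_{w,n}}$ into $f_H/n$. The bound follows, since $r^b\geq w^{n^{1/k}/(8k+8)}$ and $H$ has at most $nw^2$ edges.

\section{Proofs for Section~\ref{sec:size}}

\subsection{Proof of Theorem~\ref{thm:size}}
\label{app:size}

\paragraph{Lower bound.}
Let $N$ have $S\leq\frac14d\log d$ neurons. The inputs on which a given set of neurons is active form a convex set, and $N$ is affine on it. These sets partition the cube into at most $2^S$ regions. So the regions of volume at least $2^{-S-1}$ have total volume at least $\frac12$.

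Let $K$ be the closure of such a region, and let $\mathbf p,\mathbf q\in K$ realize its diameter $\Delta$. Since $K$ fits in a cube of side $\Delta$, we have $\Delta\geq2^{-(S+1)/d}\geq\frac12d^{-1/4}$. Let $\theta=\frac1{2d}$. The set $K'=(1-\theta)K+\theta\mathbf p\subseteq K$ has a fraction $(1-\theta)^d\geq\frac12$ of the volume of $K$, and $K'+\theta(\mathbf q-\mathbf p)\subseteq K$. Hence at least half of the volume of $K$ is covered by chords parallel to $\mathbf q-\mathbf p$ of length $L\geq\theta\Delta\geq\frac14d^{-5/4}$.

Parametrize such a chord by $\tau\in[0,1]$. On it $g=\frac12(1+\sin\phi(\tau))$, where $\phi$ is a quadratic polynomial with leading coefficient $\Lambda=d^3L^2\geq\sqrt d/16$. Van der Corput's lemma \cite[Chapter~VIII]{stein} states that $|\int_Ie^{i\psi}|\leq C\Lambda^{-1/2}$ whenever $\psi''\geq\Lambda$ on an interval $I$, where $C$ is an absolute constant. Applying it to $\phi$ and $2\phi$, and integrating by parts, gives
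\[
\int_0^1\sin\phi=o(1),\qquad\int_0^1\tau\sin\phi=o(1),\qquad\int_0^1\sin^2\phi=\tfrac12+o(1)~,
\]
uniformly over the chords. So the mean squared distance of $g$ from any affine function on the chord is at least $\frac18-o(1)$. By Fubini's theorem in each region,
\[
\norm{g-N}_{L_2(\cu)}^2\geq\tfrac12\cdot\tfrac12\cdot\big(\tfrac18-o(1)\big)>\tfrac1{36}
\]
for all large $d$.

\paragraph{Upper bound.}
By \cite[Proposition~2]{yarotsky}, a ReLU network of size $\co(\log(1/\gamma))$, with values in $[0,1]$, approximates $x^2$ on $[0,1]$ within $\gamma$. Taking $\gamma=\epsilon/d^4$, we compute with $\co(d\log d)$ neurons a number $v\in[0,1]$ within $\gamma$ of $\norm{\bx}^2/d$. Then $\frac12(1+\sin(d^4v))$ is within $\epsilon/2$ of $g(\bx)$.

Choose $m=\co(\log d)$ such that $\tau=(d^4v+3\pi/2)/(2^m\pi)$ always lies in $[0,1]$. The tent map $\varphi(z)=[2z]_+-[4z-2]_+$ of \cite{telgarsky} maps $[0,1]$ to itself and satisfies $\cos(2\pi z)=\cos(\pi\varphi(z))$. More generally, $\cos(2^m\pi z)=\cos(\pi\varphi^m(z))$, where $\varphi^m$ is the $m$-fold composition. Hence $\sin(d^4v)=\cos(\pi\varphi^m(\tau))$. Computing $\varphi^m$ takes $2m$ neurons. Interpolating $z\mapsto\frac12(1+\cos\pi z)$ on $[0,1]$ within $\epsilon/2$ takes $\co(1/\epsilon)$ more.

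\subsection{Proof of Theorem~\ref{thm:barrier}}
\label{app:barrier}

Let $f$ be $L$-Lipschitz, where $L=\poly(d)$, and let $m=\lceil\log(8/\epsilon)\rceil$. Let $c=C'\lceil\log d\rceil$, where the integer constant $C'$ is large enough that $c\geq m$ and $L\sqrt d\,2^{-c}\leq\epsilon/4$. Let $F:\{0,1\}^{cd}\to\{0,1\}^m$ run the polynomial-time algorithm for $f$ and return the $m$ leading bits of its output. If the input of $F$ encodes each coordinate of $\bx$ within $2^{-c}$, then its output encodes $f(\bx)$ within $\epsilon/4+2^{-c}+2^{-m}\leq\epsilon/2$.

Suppose that the conclusion of the theorem fails. Then $F$ has threshold circuits of size $\co(cd)$. For constant $\epsilon$, this holds because each of the constantly many output bits defines a language in $\mathsf P$.

For $\gamma>0$, let $\sigma_\gamma(z)=\frac1\gamma\big([z-\frac12+\gamma]_+-[z-\frac12]_+\big)$. For each coordinate $x_i$, set $z_0=x_i$, and for $j\in[c]$ compute
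\[
\beta_j=\sigma_\gamma(z_{j-1}),\qquad z_j=2z_{j-1}-\beta_j~.
\]
This uses $2cd$ neurons in total. For every fixed $\bx\in[0,1]^d$ and all small enough $\gamma$, each $\beta_j$ is the indicator of $z_{j-1}\geq\frac12$. In that case all $z_j$ lie in $[0,1]$, so $|x_i-\sum_j2^{-j}\beta_j|\leq2^{-c}$.

Feed these values into the circuit for $F$. As in \cite{vrps}, write each gate as a test $a\geq1$, where $a$ is an affine function with integer coefficients, and replace it by $[a]_+-[a-1]_+$. This is exact on Boolean inputs, and its value always lies in $[0,1]$. Finally, output the number encoded by the $m$ output gates.

The resulting network has size $\co(d\log d)$ and takes values in $[0,1]$. At each input, it is within $\epsilon/2$ of $f$ for all small enough $\gamma$. By bounded convergence, its $L_2(\mu)$ error is at most $\epsilon$ for some $\gamma$. This contradicts the assumption.

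\end{document}
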